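# A SHORT CONVERGENCE PROOF FOR AN ACTIVE SET FEASIBLE SEQUENTIAL QUADRATIC PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorems for the active set feasible sequential quadratic programming algorithm of Hu, Xiao and Chen, run with a positive initial active set threshold. Every accumulation point is a KKT point if the active gradients are linearly independent, the iterates are bounded, and the Hessian approximations are bounded and uniformly positive definite. If also the functions are twice continuously differentiable, and second-order sufficiency and a Dennis–Moré condition hold, then the convergence is superlinear, *without strict complementarity*. An example shows that the threshold cannot be zero.

## 1. Introduction

We are concerned with the problem

$$\text{(P)}\qquad \min\ f_0(x)\quad\text{subject to}\quad f_j(x)\leqslant 0,\quad j\in I=\{1,\dots,m\},\tag{1.1}$$

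in which $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ have continuous first derivatives.

Methods for (P) that keep every iterate feasible go back to Zoutendijk [14] and to Topkis and Veinott [10]. Panier and Tits [8] obtained fast local convergence by combining sequential quadratic programming (SQP) with a search along a corrected arc. Lawrence and Tits [6] and Zhu [13] found a feasible descent direction from one quadratic program with tilted constraints. Their rate results assume strict complementarity.

Hu, Xiao and Chen [5] removed that assumption. Their algorithm keeps only the constraints selected by the identification technique of Facchinei, Fischer and Kanzow [2], evaluated at the multiplier function in [7]. Yang, Li and Qi [12] had used a working set of this kind. The main results of [5] are global convergence (Theorem 3.1) and superlinear convergence (Theorem 4.1). The analysis has fourteen lemmas. It draws on other papers for active set identification, isolation of the limit and two matrix lemmas, and the proof of the rate theorem is omitted in favour of a reference to [13]. We know of no other proof for this algorithm.

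For local SQP theory there is a more direct route. Second-order sufficiency bounds the distance to the solution by the KKT residual (Bonnans [1], Hager and Gowda [4], and [2]). Fernández, Izmailov and Solodov [3] obtained primal superlinear convergence by applying an error bound at the new iterate; see also Sarabi [9] and Wu, Wang and Hu [11, Theorem 4.1]. These rate results start from a convergent primal–dual sequence of full steps. For the algorithm of [5], both the convergence and the acceptance of full steps have to be proved.

In this paper we prove both theorems of [5] with five lemmas, using only calculus and the optimality conditions for a convex quadratic program. The simplification has three sources.

1. The search direction $d^k$ and the residual $\rho_k$ that defines the working set satisfy $\rho_k^2=O(\|d^k\|)$ and $\|d^k\|=O(\rho_k)$ along the whole sequence. Global convergence and convergence of the multipliers then take one short argument.
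2. One error bound gives convergence of the iterates, identification of the active set and the rate. No projection or bordered matrix is needed, and we never determine which constraints are active in the subproblem.
3. One expansion of the gradient of the Lagrangian gives both the unit step, by integration, and the rate, by evaluation at an endpoint.

The error bound, its proof by normalisation and its use for the rate are known ideas from the works just cited; we include the proofs. Local comparisons of step and residual also occur, for stabilised SQP, in [11, Section 2.2]. The device of looking back one iteration in Theorem 3.1 is taken from [5], which follows [13].

Our hypotheses are those of [5], except that ordinary second-order sufficiency replaces the strong form and that one parameter range is corrected. The initial threshold is allowed to be zero in [5]. Both theorems are false for that value, so we take it to be positive.

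Section 2 states the algorithm. Sections 3 and 4 treat global and superlinear convergence, and Section 5 contains the example with zero threshold.

## 2. Description of algorithm

Let $X$ be the feasible set of (P) and $I(x)=\{j\in I:f_j(x)=0\}$. Write $f=(f_1,\dots,f_m)^T$, let $\nabla f(x)$ be the matrix with columns $\nabla f_j(x)$, $j\in I$, and put
$$F(x)=\operatorname{diag}\big(f(x)\big),\qquad L(x,u)=f_0(x)+u^Tf(x).$$
The following is assumed throughout.

**Assumption A₁.** At every $x\in X$, the vectors $\nabla f_j(x)$, $j\in I(x)$, are linearly independent.

By A₁, the matrix $M(x)=\nabla f(x)^T\nabla f(x)+F(x)^2$ is positive definite on $X$. Define
$$\lambda(x)=-M(x)^{-1}\nabla f(x)^T\nabla f_0(x),\qquad \Phi(x,u)=\begin{pmatrix}\nabla_xL(x,u)\\ \min\{-f(x),u\}\end{pmatrix},$$
$$\rho(x)=\big\|\Phi\big(x,\lambda(x)\big)\big\|^{1/2},\qquad A(x;\varepsilon)=\{j\in I:-f_j(x)\leqslant\varepsilon\rho(x)\}.$$
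The functions $\lambda$ and $\rho$ are continuous on $X$. The zeros of $\Phi$ are the KKT pairs. At such a pair $F(x)u=0$, so $M(x)u=-\nabla f(x)^T\nabla f_0(x)$ and $u=\lambda(x)$. Thus $x\in X$ is a KKT point exactly when $\rho(x)=0$, and its multiplier is then $\lambda(x)$.

Here is the algorithm of [5], with some symbols renamed.

**ALGORITHM**

**Parameters** $r>0$, $r_j>0$ $(j\in I)$, $\tau\in(2,3)$, $\alpha\in(0,1/2)$ and $\beta,\theta,\nu,\sigma_1\in(0,1)$.

**Data** $x^1\in X$, a symmetric positive definite matrix $H_1$ and a threshold $\varepsilon_0>0$. Start with $k=1$.

**Step 1** Let $\varepsilon_k$ be the first $\varepsilon$ among $\varepsilon_{k-1},\theta\varepsilon_{k-1},\theta^2\varepsilon_{k-1},\dots$ for which the vectors $\nabla f_j(x^k)$, $j\in A(x^k;\varepsilon)$, are linearly independent. Put $A^k=A(x^k;\varepsilon_k)$.

**Step 2** Find the solution $(z_k,d^k)$ of
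$$\begin{aligned}\min\quad& rz+\tfrac12d^TH_kd\\ \text{subject to}\quad&\nabla f_0(x^k)^Td\leqslant rz,\\ &f_j(x^k)+\nabla f_j(x^k)^Td\leqslant r_j\sigma_kz,\quad j\in A^k,\end{aligned}\tag{2.1}$$
with multipliers $u_0^k$ and $u_j^k$, $j\in A^k$. Stop if $d^k=0$.

**Step 3** For $j\in A^k$, put $c_j^k=f_j(x^k)+\nabla f_j(x^k)^Td^k-r_j\sigma_kz_k\leqslant0$ and
$$\gamma_j^k=\begin{cases}\|d^k\|^\tau&\text{if }\|d^k\|^2\geqslant r_j\sigma_k|z_k|,\\ r_j\sigma_k^\nu|z_k|\,\|d^k\|&\text{otherwise.}\end{cases}$$
Let $\tilde d^k$ minimise $d^TH_kd$ subject to
$$f_j(x^k+d^k)+\nabla f_j(x^k)^Td=c_j^k-\gamma_j^k,\quad j\in A^k.\tag{2.2}$$
Reset $\tilde d^k$ to $0$ if $\|\tilde d^k\|>\|d^k\|$.

**Step 4** With $x^k(t)=x^k+td^k+t^2\tilde d^k$, let $t_k$ be the first $t$ among $1,\beta,\beta^2,\dots$ for which
$$f_0\big(x^k(t)\big)\leqslant f_0(x^k)+\alpha t\nabla f_0(x^k)^Td^k,\tag{2.3}$$
$$x^k(t)\in X.\tag{2.4}$$

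**Step 5** Put $x^{k+1}=x^k(t_k)$ and $\sigma_{k+1}=\min\{\sigma_1,\|d^k\|^\nu\}$. Choose a symmetric positive definite $H_{k+1}$, increase $k$ by one and return to Step 1.

The index $j$ in the test of Step 3 is left unspecified in [5]. We apply the test to each constraint separately. Using one $r_j$ in the test for all constraints would change only constants in the proof of Lemma 4.3.

Write $\rho_k=\rho(x^k)$ and $u^k=(u_j^k)_{j\in I}$, where $u_j^k=0$ for $j\notin A^k$. The multipliers are nonnegative and satisfy
$$H_kd^k+u_0^k\nabla f_0(x^k)+\nabla f(x^k)u^k=0,\qquad ru_0^k+\sigma_k\sum_{j\in I}r_ju_j^k=r,\tag{2.5}$$
$$u_0^k\big(\nabla f_0(x^k)^Td^k-rz_k\big)=0,\qquad u_j^kc_j^k=0\quad(j\in A^k).\tag{2.6}$$
In particular $u_0^k\leqslant1$. Multiply the first equation of (2.5) by $d^k$, and simplify with (2.6) and the second equation. This gives the equality in
$$\nabla f_0(x^k)^Td^k\leqslant rz_k=(u^k)^Tf(x^k)-(d^k)^TH_kd^k\leqslant-(d^k)^TH_kd^k.\tag{2.7}$$

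**Lemma 2.1.** *Under A₁, every step of the algorithm can be carried out. If the algorithm stops, then $x^k$ is a KKT point.*

PROOF: Step 1 ends because $A(x^k;\varepsilon)=I(x^k)$ for small $\varepsilon$. Since $\sigma_k>0$, eliminating $z$ from (2.1) leaves a strongly convex function of $d$ to be minimised. So (2.1) has a unique solution, and multipliers exist because its constraints are linear.

If $d^k=0$, then (2.7) gives $(u^k)^Tf(x^k)=0$, so $u^k$ is supported on $I(x^k)$. By (2.5) and A₁ we have $u_0^k>0$, and $(x^k,u^k/u_0^k)$ is a KKT pair.

If $d^k\ne0$, then $z_k<0$ by (2.7). The equations (2.2) have independent rows, so $\tilde d^k$ is well defined. As $t\downarrow0$, first-order expansion and the constraints of (2.1) give
$$\begin{aligned}f_0\big(x^k(t)\big)-f_0(x^k)-\alpha t\nabla f_0(x^k)^Td^k&\leqslant t(1-\alpha)rz_k+o(t),\\ f_j\big(x^k(t)\big)&\leqslant tr_j\sigma_kz_k+o(t),&&j\in A^k,\\ f_j\big(x^k(t)\big)&\leqslant f_j(x^k)+O(t),&&j\notin A^k.\end{aligned}\tag{2.8}$$
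In the last line $f_j(x^k)<-\varepsilon_k\rho_k\leqslant0$. Hence all small $t>0$ satisfy (2.3) and (2.4). ∎

## 3. Global convergence

Two more hypotheses are used from here on.

**Assumption A₂.** The iterates $x^k$ form a bounded sequence.

**Assumption A₃.** For some $a,b>0$, the eigenvalues of every $H_k$ lie in $[a,b]$.

Suppose that the algorithm does not stop. Constants implicit in $O(\cdot)$ are independent of $k$. The iterates lie in a compact subset of $X$, on which $M^{-1}$, $\lambda$ and $\rho$ are bounded and uniformly continuous. By (2.7),
$$a\|d^k\|^2\leqslant r|z_k|\leqslant\|\nabla f_0(x^k)\|\,\|d^k\|.\tag{3.1}$$
So $d^k$ and $\tilde d^k$ are bounded, and $z_k=O(\|d^k\|)$.

**Lemma 3.1.** *Under A₁–A₃, we have $\bar\varepsilon:=\inf_k\varepsilon_k>0$ and*
$$u^k=u_0^k\lambda(x^k)+O(\|d^k\|),\tag{3.2}$$
$$\rho_k^2=O(\|d^k\|),\qquad\|d^k\|=O(\rho_k).\tag{3.3}$$

PROOF: We drop the index $k$ and evaluate all functions at $x=x^k$.

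If Step 1 rejects a value $\varepsilon$, then $\nabla f\,v=0$ for a unit vector $v$ supported on $A(x;\varepsilon)$. Hence $v^TMv=\|Fv\|^2\leqslant\varepsilon^2\rho^2$. Since $M^{-1}$ and $\rho$ are bounded, the rejected values are bounded away from zero, and so $\bar\varepsilon>0$.

Multiplying the first equation of (2.5) by $\nabla f^T$ gives
$$M(u-u_0\lambda)=F^2u-\nabla f^THd.$$
By (2.7), $\|Fu\|\leqslant|u^Tf|\leqslant r|z|=O(\|d\|)$. This proves (3.2).

As $\rho$ and $d$ are bounded, it suffices to prove the first estimate of (3.3) for small $\|d\|$, and the second for $\rho\leqslant\bar\varepsilon$.

Let $\|d\|$ be small. Inserting (3.2) into the second equation of (2.5) gives $1=O(u_0+\|d\|)$, so $u_0$ is bounded away from zero. Put $\mu=u/u_0$. Then $\nabla_xL(x,\mu)=-Hd/u_0=O(\|d\|)$. If $\mu_j>0$, then $c_j=0$ and so $f_j=O(\|d\|)$. Thus $\Phi(x,\mu)=O(\|d\|)$. Since $\lambda-\mu=O(\|d\|)$ by (3.2), we get $\rho^2=O(\|d\|)$.

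Now let $\rho\leqslant\bar\varepsilon$. For each $j$ we have $|\min\{-f_j,\lambda_j\}|\leqslant\rho^2$. So either $|\lambda_j|\leqslant\rho^2$, or else $\lambda_j>0$ and $-f_j\leqslant\rho^2\leqslant\bar\varepsilon\rho$. In the second case $j\in A^k$, and (2.1) gives $\nabla f_j^Td\leqslant-f_j\leqslant\rho^2$. In both cases $\lambda_j\nabla f_j^Td\leqslant O(\rho^2)$. Therefore, by (2.7),
$$a\|d\|^2\leqslant-\nabla f_0^Td=-\nabla_xL(x,\lambda)^Td+\sum_{j\in I}\lambda_j\nabla f_j^Td\leqslant O(\rho^2).\qquad∎$$

**Theorem 3.1.** *Let $\varepsilon_0>0$ and assume A₁–A₃. Either the algorithm stops at a KKT point of* (P), *or it generates an infinite sequence for which*
$$\rho_k\to0,\qquad d^k\to0,\qquad\sigma_k\to0,\qquad u_0^k\to1,\qquad u^k/u_0^k-\lambda(x^k)\to0.$$
*In the second case every accumulation point $x^*$ is a KKT point, and $u^k/u_0^k$ tends to its multiplier along every subsequence on which $x^k\to x^*$.*

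PROOF: Lemma 2.1 covers finite termination. Suppose that $\rho_k$ is bounded away from zero on an infinite set $K$ of indices $k\geqslant2$. By (3.3) and (3.1), so is $|z_k|$. The same is true of $\|d^{k-1}\|$. Otherwise, along a subsequence of $K$, we would have $\rho_{k-1}\to0$ by (3.3) and $\|x^k-x^{k-1}\|\leqslant2\|d^{k-1}\|\to0$, and uniform continuity would give $\rho_k\to0$.

Thus $|z_k|$, $\sigma_k$ and $\varepsilon_k\rho_k$ are all bounded away from zero on $K$. The remainders in (2.8) are uniform in $k$, because the arcs are bounded and the gradients are uniformly continuous on bounded sets. Hence $t_k$ is bounded away from zero on $K$. For every $k$,
$$f_0(x^{k+1})-f_0(x^k)\leqslant\alpha t_krz_k<0,$$
so $f_0(x^k)\to-\infty$, contrary to A₂.

Therefore $\rho_k\to0$. Then $d^k\to0$ by (3.3), and $\sigma_k\to0$ by Step 5. By (3.2) the vectors $u^k$ are bounded, so (2.5) gives $u_0^k\to1$, and (3.2) gives the last limit. The remaining assertions follow from the continuity of $\rho$ and $\lambda$. ∎

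## 4. Rate of convergence

We continue with an infinite sequence and write $\mu^k=u^k/u_0^k$ for large $k$.

**Assumption A₄.** (i) The functions $f_0,\dots,f_m$ have continuous second derivatives.

(ii) For some accumulation point $x^*$, with multiplier $u^*$, the matrix $W=\nabla^2_{xx}L(x^*,u^*)$ satisfies $p^TWp>0$ for every nonzero $p$ in the cone
$$\mathcal C=\big\{p:\ \nabla f_j(x^*)^Tp\leqslant0\text{ for }j\in I(x^*),\text{ with equality if }u_j^*>0\big\}.$$

The strong second-order condition of [5] requires positivity on a subspace containing $\mathcal C$, so it implies (ii). We begin with the classical error bound (compare [1, 2, 4]).

**Lemma 4.1.** *Under A₁–A₄, there is a constant $C$ such that, for all $(x,u)$ near $(x^*,u^*)$,*
$$\|(x-x^*,u-u^*)\|\leqslant C\|\Phi(x,u)\|.\tag{4.1}$$

PROOF: Otherwise there are $h_i\downarrow0$ and unit vectors $(p^i,q^i)\to(p,q)$ with
$$\Phi(x^*+h_ip^i,u^*+h_iq^i)=o(h_i).$$
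Divide by $h_i$ and pass to the limit. The first block of $\Phi$ gives $Wp+\nabla f(x^*)q=0$. The second gives
$$\begin{cases}q_j=0&\text{if }f_j(x^*)<0,\\ \nabla f_j(x^*)^Tp=0&\text{if }u_j^*>0,\\ \min\{-\nabla f_j(x^*)^Tp,\,q_j\}=0&\text{if }f_j(x^*)=u_j^*=0.\end{cases}$$
So $p\in\mathcal C$ and $q_j\nabla f_j(x^*)^Tp=0$ for every $j$. It follows that $p^TWp=0$, and $p=0$ by A₄. Then $q=0$ by A₁, although $(p,q)$ is a unit vector. ∎

**Lemma 4.2.** *Under A₁–A₄, we have $x^k\to x^*$, $\mu^k\to u^*$, and $A^k=I(x^*)$ for large $k$.*

PROOF: By (4.1) and the continuity of $\lambda$, there is $\delta>0$ such that
$$\|x-x^*\|\leqslant C\rho(x)^2\quad\text{whenever }x\in X\text{ and }\|x-x^*\|\leqslant2\delta.\tag{4.2}$$
By Theorem 3.1, for large $k$ both $\|x^{k+1}-x^k\|$ and $C\rho_{k+1}^2$ are at most $\delta$. For these $k$, (4.2) shows that $\|x^k-x^*\|\leqslant\delta$ implies $\|x^{k+1}-x^*\|\leqslant\delta$. As $x^*$ is an accumulation point, the iterates eventually stay in this ball. Hence $\|x^k-x^*\|\leqslant C\rho_k^2\to0$, and $\mu^k\to u^*$ by Theorem 3.1.

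If $j\in I(x^*)$, then $-f_j(x^k)=O(\rho_k^2)$, which is eventually at most $\bar\varepsilon\rho_k$. If $j\notin I(x^*)$, then $f_j(x^k)+\varepsilon_k\rho_k\to f_j(x^*)<0$. ∎

**Lemma 4.3.** *Assume A₁–A₄ and put $y^k=x^k+d^k+\tilde d^k$. Then $\tilde d^k=o(\|d^k\|)$. For large $k$ we have $y^k\in X$, and $f_j(y^k)=o(\|d^k\|^2)$ whenever $u_j^k>0$.*

PROOF: Take $k$ so large that $A^k=I(x^*)$, and drop the index. Put $\eta=\|d\|^2+\sigma|z|$, which is $o(\|d\|)$. For $j\in I(x^*)$,
$$\gamma_j=o(\|d\|^2),\qquad\eta\|d\|=o(\gamma_j).\tag{4.3}$$
The first relation holds because $\tau>2$, $\sigma\to0$ and $z=O(\|d\|)$. For the second, consider the two cases of Step 3. In the first, $\eta=O(\|d\|^2)$ and $\eta\|d\|/\gamma_j=O(\|d\|^{3-\tau})$. In the other, $\eta=O(\sigma|z|)$ and $\eta\|d\|/\gamma_j=O(\sigma^{1-\nu})$.

By Taylor's theorem, (2.2) reads
$$\nabla f_j(x)^T\tilde d=-\gamma_j-r_j\sigma z+O(\|d\|^2)=O(\eta),\quad j\in I(x^*).$$
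These gradients converge to linearly independent vectors, so the system has a solution of size $O(\eta)$. By A₃, the solution chosen in Step 3 is also $O(\eta)=o(\|d\|)$, and it is not reset. Using (2.2) again, and then (4.3), we obtain
$$f_j(y)=f_j(x+d)+\nabla f_j(x)^T\tilde d+O(\|d\|\,\|\tilde d\|)=c_j-\big(1+o(1)\big)\gamma_j,\quad j\in I(x^*).$$
This is negative for large $k$. If $u_j>0$, then $c_j=0$ and it is $o(\|d\|^2)$. The other constraints hold at $y$ because $y^k\to x^*$. ∎

The last hypothesis is the Dennis–Moré condition used in [5].

**Assumption A₅.** $\big(\nabla^2_{xx}L(x^k,\mu^k)-H_k\big)d^k=o(\|d^k\|)$.

**Theorem 4.1.** *Let $\varepsilon_0>0$, suppose that the algorithm does not stop, and assume A₁–A₅. Then $x^k\to x^*$, $t_k=1$ for all large $k$, and*
$$\|x^{k+1}-x^*\|+\|\mu^k-u^*\|=o\big(\|x^k-x^*\|\big).$$

PROOF: Convergence is Lemma 4.2. Drop the index $k$ and put $s=y-x=d+o(\|d\|)$. By (2.5) and $u_0\to1$, we have $\nabla_xL(x,\mu)=-Hd+o(\|d\|)$. The continuity of the second derivatives and A₅ now give, uniformly for $t\in[0,1]$,
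$$\nabla_xL(x+ts,\mu)=(t-1)Hd+o(\|d\|).\tag{4.4}$$

*The unit step.* Multiplying (4.4) by $s$ and integrating over $[0,1]$ gives
$$L(y,\mu)-L(x,\mu)=-\tfrac12d^THd+o(\|d\|^2).$$
Lemma 4.3 gives $\mu^Tf(y)=o(\|d\|^2)$. Also $\mu^Tf(x)\leqslant\frac12u^Tf(x)$, because $u^Tf(x)\leqslant0$ and $0<u_0\leqslant1$. So, by (2.7) and (3.1),
$$f_0(y)-f_0(x)\leqslant\tfrac12\big(u^Tf(x)-d^THd\big)+o(\|d\|^2)=\big(\tfrac12+o(1)\big)rz.$$
Since $u_0>0$, (2.6) gives $rz=\nabla f_0(x)^Td<0$. As $\alpha<1/2$, condition (2.3) holds at $t=1$ for large $k$. Condition (2.4) holds by Lemma 4.3. Hence $t_k=1$ and $x^{k+1}=y$.

*The rate.* Taking $t=1$ in (4.4) gives $\nabla_xL(y,\mu)=o(\|d\|)$. By Lemma 4.3, $\min\{-f_j(y),\mu_j\}$ is zero if $\mu_j=0$ and is $o(\|d\|^2)$ otherwise. Thus $\Phi(y,\mu)=o(\|d\|)$, and (4.1) yields
$$\|x^{k+1}-x^*\|+\|\mu^k-u^*\|=o(\|s\|)=o\big(\|x^{k+1}-x^*\|+\|x^k-x^*\|\big).$$
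Absorbing the first term on the right into the left side finishes the proof. ∎

## 5. Concluding remarks

Theorems 3.1 and 4.1 contain the theorems with the same numbers in [5] for every positive initial threshold. They also show that $d^k\to0$ and $u_0^k\to1$ along the whole sequence under the first-order assumptions alone, and that the rate needs only ordinary second-order sufficiency.

It remains to explain why $\varepsilon_0=0$ must be excluded. On $\mathbb R^2$ take
$$f_0(x)=\tfrac12\|x\|^2,\qquad f_1(x)=1-x_1.$$
The only KKT point is $(1,0)$. Let $\varepsilon_0=0$ and $\beta=1/4$, and let every $H_k$ be the identity. Fix $\xi\in\mathbb R$, put $\pi_k=\prod_{i\geqslant k}(1-4^{-i})^{-1}$, and start at $x^1=\pi_1(1,\xi)$.

Suppose that $x^k=\pi_k(1,\xi)$. Then $A^k$ is empty, $d^k=-x^k$ and $\tilde d^k=0$. Condition (2.3) holds for all $t\in(0,1]$, while (2.4) says that $t\leqslant1-1/\pi_k$. Since
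$$4^{-k}<1-1/\pi_k<\tfrac43\,4^{-k},$$
we get $t_k=4^{-k}$ and $x^{k+1}=\pi_{k+1}(1,\xi)$. By induction, $x^k\to(1,\xi)$.

For $\xi\neq0$, Assumptions A₁–A₃ hold but the limit is not a KKT point. For $\xi=0$, all of A₁–A₅ hold, including the strong second-order condition. However, $\|x^k-x^*\|=\pi_k-1\sim\frac43\,4^{-k}$, so the convergence is only linear.

## References

[1] J.F. Bonnans, 'Local analysis of Newton-type methods for variational inequalities and nonlinear programming', *Appl. Math. Optim.* **29** (1994), 161–186.

[2] F. Facchinei, A. Fischer and C. Kanzow, 'On the accurate identification of active constraints', *SIAM J. Optim.* **9** (1998), 14–32.

[3] D. Fernández, A.F. Izmailov and M.V. Solodov, 'Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization', *SIAM J. Optim.* **20** (2010), 3312–3334.

[4] W.W. Hager and M.S. Gowda, 'Stability in the presence of degeneracy and error estimation', *Math. Program.* **85** (1999), 181–192.

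[5] Q.-J. Hu, Y.-H. Xiao and Y. Chen, 'An active set sequential quadratic programming algorithm for nonlinear optimisation', *Bull. Austral. Math. Soc.* **74** (2006), 69–83.

[6] C.T. Lawrence and A.L. Tits, 'A computationally efficient feasible sequential quadratic programming algorithm', *SIAM J. Optim.* **11** (2001), 1092–1118.

[7] S. Lucidi, 'New results on a continuously differentiable exact penalty function', *SIAM J. Optim.* **2** (1992), 558–574.

[8] E.R. Panier and A.L. Tits, 'A superlinearly convergent feasible method for the solution of inequality constrained optimization problems', *SIAM J. Control Optim.* **25** (1987), 934–950.

[9] M.E. Sarabi, 'Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization', arXiv:2007.06187 (2020).

[10] D.M. Topkis and A.F. Veinott, 'On the convergence of some feasible direction algorithms for nonlinear programming', *SIAM J. Control* **5** (1967), 268–279.

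[11] Y. Wu, Y. Wang and Y. Hu, 'On primal superlinear convergence of stabilized sequential quadratic programming', arXiv:2611.36313 (2026).

[12] Y.F. Yang, D.H. Li and L. Qi, 'A feasible sequential linear equation method for inequality constrained optimization', *SIAM J. Optim.* **13** (2003), 1222–1244.

[13] Z. Zhu, 'An efficient sequential quadratic programming algorithm for nonlinear programming', *J. Comput. Appl. Math.* **175** (2005), 447–464.

[14] G. Zoutendijk, *Methods of feasible directions* (Elsevier, Amsterdam, 1960).
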